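# Logarithmic-Time Training of Deep Gated ReLU Networks at Linear and Square-Root Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated ReLU (GReLU) networks are deep networks whose activation patterns are drawn at random and then frozen. Noy et al. (2021) state that gradient descent trains them on $n$ examples in logarithmically many iterations at depth $L=\Omega(\log n)$ and width $\tilde\Omega(n^2L)$, and they suggest that this width is tight. We show that width $\tilde O(nL)$ suffices for the same network and initialization. We also determine the worst-case convergence time at their width, up to logarithmic factors. It is $1+n/L^3$, so their time bound requires depth of order $n^{1/3}$. We then show that sparse random gates give logarithmic time at every depth, with width only $\tilde O(\sqrt n\,L)$, for arbitrary separated inputs and bounded labels. At polylogarithmic depth this width is optimal up to logarithmic factors.

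## 1 Introduction

A theory of trainability has to account for two resources: the size of a network and the number of gradient steps it needs to fit its data. Early results for deep ReLU networks were polynomial in both. For example, Zou and Gu (2019), improving on Allen-Zhu et al. (2019), required width $\tilde\Omega(n^8L^{12})$ and $O(n^2L^2\log(1/\epsilon))$ iterations.

Later work reduced the two resources separately. Nguyen (2021) reached linear width for suitably scaled initializations. Bombari et al. (2022) reached width $\tilde O(\sqrt n)$ for smooth activations, random inputs, constant depth and a specially constructed initialization. Agarwal et al. (2021) obtained logarithmic time for very wide networks with normalized activations. Noy et al. (2021) addressed both resources at once through GReLU networks. To our knowledge, their width $\tilde\Omega(n^2L)$ is the smallest stated for logarithmic-time training of deep nonlinear networks on arbitrary separated data.

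Our contributions are as follows, with the output dimension held fixed.

- **Linear width in the original scheme.** Width $\tilde O(nL)$ suffices at every depth, and the time is $\tilde O(1+n/L^3)$. If each gate layer reads the input directly, the time is logarithmic as soon as $L=\Omega(\log n)$ (Theorem 1).
- **Square-root width in logarithmic time.** With sparse random gates, width $\tilde O(\sqrt n\,L)$ and logarithmically many iterations suffice at every depth. The weights remain i.i.d. Gaussian and the learning rate is constant (Theorem 2).
- **Lower bounds.** The term $n/L^3$ is necessary for the original gates, which corrects the time bound of Noy et al. (Theorem 3). The exponent $1/2$ in the width is necessary for any gates (Proposition 4).

Sections 2 and 3 give the setup and the main theorems. Section 4 treats their tightness, and Section 5 outlines the proofs. Sections 6 and 7 discuss related work and open questions. Complete proofs are in the appendix.

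| Work | Width, up to logs | Iterations | Setting |
|---|---|---|---|
| Zou and Gu (2019) | $n^8L^{12}$ | $n^2L^2\log(1/\epsilon)$ | ReLU |
| Nguyen (2021) | $n$ to $n^3$ | no logarithmic bound | ReLU, depends on initialization |
| Bombari et al. (2022) | $\sqrt n$ | no logarithmic bound | smooth, random inputs, constant $L$ |
| Noy et al. (2021) | $n^2L$ | logarithmic (see Section 4.1) | cascade gates |
| **Theorem 1(a)** | $nL$ | $\tilde O(1+n/L^3)$ | cascade gates |
| **Theorem 1(b)** | $nL$ | logarithmic | direct gates, $L=\Omega(\log n)$ |
| **Theorem 2** | $\sqrt n\,L$ | logarithmic | sparse gates |

*Table 1: Guarantees for gradient descent on deep nonlinear networks. The last four rows concern GReLU networks.*

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a tuple of weight matrices it is the Euclidean norm of all entries. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector.

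Positive constants $c,C$ may change from line to line and depend only on the parameter $\delta$ of Assumption 1. Constants in the hypotheses of a theorem are chosen last. We write $a\asymp b$ for $cb\le a\le Cb$. For a failure probability $\xi\in(0,1)$, put $\ell=\log(nmL/\xi)$.

### 2.1 Problem Setup

There are $n\ge3$ examples, with unit inputs $x_i\in\mathbb R^{d_x}$ and labels $y_i\in\mathbb R^d$. Put $N=nd$. A GReLU network of width $m$ and depth $L$ computes

$$h_0^i=s^{-1/2}D_0^iPx_i,\qquad h_k^i=s^{-1/2}D_k^iW_kh_{k-1}^i,\qquad f_i(W)=Bh_L^i .$$

The gates $D_k^i$ are diagonal $0/1$ matrices that stay fixed during training, and $s$ is the expected number of open gates per layer. The matrices $P\in\mathbb R^{m\times d_x}$, $W_k\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{d\times m}$ start with i.i.d. $\mathcal N(0,1)$ entries. Only $W=(W_1,\dots,W_L)$ is trained:

$$W^{t+1}=W^t-\eta\nabla\mathcal L(W^t),\qquad \mathcal L(W)=\tfrac12\sum_i\|f_i(W)-y_i\|^2 .$$

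We consider three kinds of gates. In each, the $\Psi_k$ are independent standard Gaussian matrices with $m$ rows.

- **Cascade gates** are those of Noy et al. Let $z_0^i=[Px_i]^+$ and $z_k^i=[\Psi_kz_{k-1}^i]^+$, where $[\cdot]^+$ is the positive part. Then $D_k^i=\operatorname{diag}1[z_k^i>0]$ and $s=m/2$.
- **Direct gates** use the same $D_0^i$ and $s$, with $D_k^i=\operatorname{diag}1[\Psi_kx_i>0]$ for $k\ge1$.
- **Sparse gates** use random Fourier features (Rahimi and Recht, 2007). Let $\Omega\in\mathbb R^{m\times d_x}$ have i.i.d. $\mathcal N(0,\log m/(1-\delta))$ entries, and let $u_i=m^{-1/2}(\cos\Omega x_i,\sin\Omega x_i)$, a unit vector. For $0\le k\le L$ set $D_k^i=\operatorname{diag}1[\Psi_ku_i>\tau]$, where $\Pr(\mathcal N(0,1)>\tau)=s/m$.

With cascade gates this is exactly the scheme of Noy et al. in different units. To recover their units, multiply $W_k,P,B$ by $\sqrt{2/m},\sqrt{2/d_x},\sqrt{2/d}$, the labels by $\sqrt{2m/(d_xd)}$, and $\eta$ by $d_xd/m^2$.

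## 3 Main Theory

**Assumption 1** (separated inputs). There is $\delta\in(0,1)$ such that $|x_i^\top x_j|\le\delta$ for all $i\ne j$.

**Assumption 2** (bounded labels). $\|y_i\|^2\le d$ for all $i$.

Thus the labels may be as large as the initial outputs. In the units of Noy et al., Assumption 2 reads $\|y_i\|^2\le2m/d_x$. This covers the bound used in their estimate of the initial loss, although their assumption is printed without the square.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m\ge C\,nLd\,\ell^4$. Consider either of the following settings.*

*(a) Cascade gates and any $L\ge1$, with $\eta=\dfrac{c}{L(1+n/L^3)}$ and $\kappa=1+\dfrac{n\log^{3/2}n}{L^3}$.*

*(b) Direct gates and $L\ge C\log n$, with $\eta=c/L$ and $\kappa=1$.*

*Then, with probability at least $1-\xi$, for all $t\ge0$,*

$$\mathcal L(W^t)\le(1-c'/\kappa)^t\,\mathcal L(W^0),\qquad \mathcal L(W^0)\le Cnd\ell .$$

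*In particular, loss $\epsilon$ is reached in $O(\kappa\log(nd\ell/\epsilon))$ iterations.*

This removes a factor of $n$ from the width $\tilde\Omega(n^2Ld)$ and keeps the linear dependence on $L$ and $d$. Sparse gates remove a further factor of $\sqrt n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Use sparse gates with*

$$s\ge C\,Ld\,\ell^3,\qquad m\ge C\sqrt n\,s\,d\,\ell^2,\qquad \eta=\frac1{16L}.$$

*Then, with probability at least $1-\xi$, for all $t\ge0$,*

$$\max_i\|f_i(W^t)-y_i\|\le C\sqrt{d+\ell}\,(1-2^{-9})^t .$$

*Hence width $\tilde O(\sqrt n\,Ld^2)$ and $O(\log(nd\ell/\epsilon))$ iterations suffice for loss $\epsilon$. All constants here are absolute.*

**Remark 1.** In Theorem 2, $\delta$ enters only through the variance of $\Omega$. Neither the width nor the time depends on the separation or the input dimension.

## 4 Properties

### 4.1 Depth and Convergence Time

The term $n/L^3$ in Theorem 1(a) cannot be removed by making the network wider.

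**Theorem 3.** *Use cascade gates with $d=1$, $n\ge CL^3$ and $m\ge Cn^2L$. For any inputs satisfying Assumption 1, there are labels in $[0,1]$ for which the following holds with probability at least $0.9$, simultaneously for all $\eta\in(0,1/L]$. If $\mathcal L(W^t)\le\mathcal L(W^0)$ for all $t\le T$ and $\mathcal L(W^T)\le cn$, then $T\ge cn/L^3$.*

Noy et al. deduce their time bound from a constant-factor decrease of the loss at every step, using a learning rate that is at most $1/L$ in our units. Theorem 3 rules out such a decrease when $L=o(n^{1/3})$.

The discrepancy comes from their auxiliary lemma on the overlap of two activation patterns, which is stated for direct gates. In the cascade, the angle between $z_k^i$ and $z_k^j$ shrinks like $1/k$, so deep patterns almost coincide. Theorem 1(b) proves their time bound, at the improved width, for the gates which that lemma describes.

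### 4.2 Lower Trainability Bound

**Proposition 4.** *If $Lm^2<nd$, then for any gates and any $P,B$, we have $\inf_W\mathcal L(W)>0$ for almost every choice of labels.*

*Proof.* The $N$ outputs are polynomials in fewer than $N$ variables, so they are algebraically dependent. The range of $f$ therefore lies in the zero set of a nonzero polynomial, which is closed and has measure zero. ∎

For polylogarithmic $L$ and $d$, Theorem 2 thus has optimal width up to logarithmic factors. Once the gates and the vectors $h_0^i$ are stored, one iteration costs $O(nLs^2)$ operations. With the smallest allowed $s$, all iterations together then cost $\tilde O(n)$.

## 5 Main Theory Proof Sketch

Let $r=f-y\in\mathbb R^N$ be the residual, $J$ the Jacobian of $f$, and $K=JJ^\top$ the tangent kernel. Following Noy et al., we split the network into pieces:

$$Z_{k,l}^i=(s^{-1/2}D_k^iW_k)\cdots(s^{-1/2}D_{l+1}^iW_{l+1})D_l^i,\qquad F_k^i=s^{-1/2}BZ_{L,k}^i .$$

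Then $f_i=F_k^iW_kh_{k-1}^i$. Let $G_k$ be the Gram matrix of $h_k^1,\dots,h_k^n$. We have $K=\sum_{k=1}^LK_k$, where the $(i,j)$ block of $K_k$ is $(G_{k-1})_{ij}F_k^iF_k^{j\top}$.

**Cascade and direct gates.** Define

$$(A_k)_{ij}=\tfrac2m\operatorname{tr}(D_k^iD_k^j),\qquad H=G_0\circ A_1\circ\dots\circ A_L .$$

The matrix $H$ is a normalized neural path kernel (Lakshminarayanan and Singh, 2020). Lemmas 1–3 assume the hypotheses of Theorem 1.

**Lemma 1.** *With probability at least $1-\xi/3$ over $P$ and the $\Psi_k$:*

1. *Every $(G_0)_{ii}$ and every product $\prod_{k=a}^b(A_k)_{ii}$ lies in $[0.99,1.01]$.*
2. *$A_k\succeq\frac18\mathbf 1\mathbf 1^\top$ for all $k\ge1$.*
3. *$G_0\succeq\lambda_0I$, where $\lambda_0=c\log^{-3/2}n$.*
4. *Let $i\ne j$. For cascade gates, $0\le H_{ij}\le C\min(L,n)^{-3}$, and $H_{ij}\ge cL^{-3}$ if $L\le n$. For direct gates, $0\le H_{ij}\le2(1-c)^L$.*

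Fix $P$ and the gates in this event. Then $\|H\|\le\mu$, where $\mu=C(1+n/L^3)\ge2$ in case (a) and $\mu=2$ in case (b).

In case (b), and in case (a) when $\min(L,n)^3\ge Cn$, diagonal dominance gives $\frac12I\preceq H\preceq2I$. There we set $\lambda=1/4$. Otherwise we set $\lambda=\lambda_0/32$. In all cases $\mu/\lambda\le C\kappa$. Put

$$\beta=10\mu L,\qquad \eta=\frac1{4\beta},\qquad R=\frac{c_0\sqrt m}{L},\qquad Y^2=C_0N\ell,$$

with $c_0$ small and $C_0$ large. This $\eta$ is the learning rate of Theorem 1. The width condition ensures that $\rho:=Y/\sqrt\beta\le R/4$.

Call $W$ **regular** if the following three conditions hold.

- **(R1)** $K(W)\succeq\lambda LI$ and $\operatorname{tr}K(W)\le2NL$.
- **(R2)** On the ball of radius $R$ about $W$, we have $\|J\|^2\le\beta$, and $J$ is $(\sqrt\beta/R)$-Lipschitz.
- **(R3)** $\|\nabla^2\langle a,f\rangle(W)\|_F^2\le L\beta\|a\|^2$ for all $a\in\mathbb R^N$.

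**Lemma 2.** *A standard Gaussian $W$ is regular with probability at least $1-e^{-cm/L}$ over $(B,W)$.*

We do not show that the kernel stays close to its initial value. Instead, we show that gradient descent cannot move much probability into a very small set. Let $\gamma$ be the standard Gaussian measure on $W$, let $\Phi(W)=W-\eta\nabla\mathcal L(W)$, and let $\mathcal R$ be the set of regular $W$ with $\|r(W)\|\le Y$.

**Lemma 3.** *Fix $B$.*

*(a) If $W$ is within distance $R/2$ of a regular point and $\|r(W)\|\le Y$, then $\mathcal L(\Phi(W))\le\mathcal L(W)-\frac34\eta\|\nabla\mathcal L(W)\|^2$.*

*(b) For every Borel set $E$, $\gamma(\mathcal R\cap\Phi^{-1}(E))\le e^{4\eta LY^2}\gamma(E)$.*

By the time the residual is small, the factors in (b) multiply to $e^{\tilde O(N)}$. Lemma 2 absorbs this once $m=\tilde\Omega(NL)$, and a local argument finishes the proof.

**Sparse gates.** Here we follow each example separately. Lemmas 4 and 5 assume the hypotheses of Theorem 2. Let $S_k^i$ be the set of open gates of example $i$ in layer $k$, and put $\omega=d+\ell$. For $p\in S_k^i$ and $q\in S_{k-1}^i$, count the other examples that use the weight $(p,q)$:

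$$M^{i,k}_{pq}=\#\{j\ne i:\ p\in S_k^j,\ q\in S_{k-1}^j\}.$$

**Lemma 4.** *With probability at least $1-\xi/2$, all row and column sums of all the $M^{i,k}$ are at most $\varepsilon_1s/\omega$. Here $\varepsilon_1$ tends to zero as the constant in the hypotheses of Theorem 2 grows.*

The part of a perturbation $U$ seen by example $i$ is measured by the seminorm

$$\|U\|_i=s^{-1/2}\sum_{k=1}^L\|D_k^iU_kD_{k-1}^i\|.$$

**Lemma 5.** *With probability at least $1-\xi/2$, we have $\max_i\|r_i(W^0)\|\le\bar e:=C\sqrt\omega$, and the following hold for every $i$ and every $W$ with $\|W-W^0\|_i\le\varrho:=160\bar e/\sqrt s$:*

1. *$\|h_k^i\|^2$ and the eigenvalues of $F_k^iF_k^{i\top}$ lie in $[1/4,4]$.*
2. *$\|Z_{k,l}^i\|\le C\sqrt L$.*
3. *Every entry of $h_k^i$ and every column of $F_k^i$ has norm at most $C\sqrt{\omega/s}$.*

These two lemmas show that the other examples contribute little to the gradient on the weights of example $i$. The largest residual then contracts at every step.

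## 6 Related Work

**Fixed gates.** Fiat et al. (2019) introduced fixed random gates for one hidden layer and proved near-optimal memorization of random data in that linear setting. Lakshminarayanan and Singh (2020) identified the path kernel of deep gated networks and observed that depth whitens it for random gates. The strategy of making interactions between examples small, which we use for Theorem 2, is that of Noy et al. (2021).

**Change of measure.** Tsipory et al. (2026) control the tangent kernel along Langevin dynamics by comparing the law of the weights with the initialization. Their comparison relies on injected noise and a Gibbs stationary law. Lemma 3 plays the same role for deterministic gradient descent, through the Jacobian determinant of a step. The smoothing in Lemma 2 is in the spirit of PAC-Bayesian arguments for random matrices (Oliveira, 2016).

**Random deep networks.** We use the arc-cosine kernel of Cho and Saul (2009). The $1/k$ decay of angles is known (Hayou et al., 2019; Buchanan et al., 2021), and we prove the version we need. The proof of Lemma 1(3) follows Oymak and Soltanolkotabi (2020). Lemma 5 uses chi-square products as in Du and Hu (2019) and the splitting argument of Allen-Zhu et al. (2019).

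**Sparse activation.** Storing data at sparse random addresses goes back to Kanerva (1988). Yang et al. (2023) study thresholded activations for one hidden layer in the kernel regime.

## 7 Conclusions and Future Work

GReLU networks are trainable at width $\tilde O(nL)$ in their original form, and in logarithmic time at width $\tilde O(\sqrt n\,L)$ with sparse gates. We do not know whether cascade gates permit convergence at sublinear width. Theorem 3 does not cover learning rates above $1/L$, or runs whose loss first rises above its initial value. All our results concern fitting the training data. Sparse gates deliberately decouple the examples, and we make no claim about their generalization.

# Appendix

Facts (F1)–(F4) and Lemmas 6 and 7 are stated in Section 10.

## 8 Proofs for Section 5

Throughout, $\zeta=C\sqrt{\ell/m}$. Hoeffding's and Bernstein's inequalities are applied with failure probability $e^{-C\ell}$, which permits union bounds over examples, layers and neurons.

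### 8.1 Proof of Lemma 1

Some $z_k^i$ vanishes with probability at most $n(L+1)2^{-m}$. If this happens, we replace it by a fixed unit vector before passing it to the next gate layer. This changes the gates only on that event.

**Part 1.** For fixed $i$, the numbers $\operatorname{tr}D_k^i$ are independent $\mathrm{Bin}(m,1/2)$ variables. Hence each $(A_k)_{ii}-1$ is $O(\zeta)$, and every sum of consecutive such terms is $O(\sqrt L\zeta)$. The logarithm of each product is therefore $O(\sqrt L\zeta+L\zeta^2)$, which is small. Bernstein's inequality gives

$$(G_0)_{ij}=\phi(x_i^\top x_j)+O(\zeta),\qquad \phi(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\tag{1}$$

and $\phi(1)=1$.

**Part 2.** Write the pattern of neuron $p$ across the examples as $(\mathbf 1+\sigma_p)/2$. Given the earlier layers, the vectors $\sigma_p\in\{\pm1\}^n$ are i.i.d. and symmetric. By (F4), for every $a\in\mathbb R^n$ at least $m/4$ of them satisfy $a^\top\sigma_p\ge0$. We may assume $a^\top\mathbf 1\ge0$. Then

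$$a^\top A_ka=\frac1{2m}\sum_p(a^\top\mathbf 1+a^\top\sigma_p)^2\ge\frac18(a^\top\mathbf 1)^2 .$$

**Part 3.** We have $\phi(0)=1/\pi$, $\phi'(0)=1/2$ and $\phi''(x)=1/(\pi\sqrt{1-x^2})$. So the Taylor coefficients of $\phi$ are nonnegative, and the $q$th is $\asymp q^{-5/2}$ for even $q\ge2$. For $q\ge\log(2n)/\log(1/\delta)$, diagonal dominance gives $((x_i^\top x_j)^q)_{ij}\succeq I/2$. The lower powers are positive semidefinite. Summing over $q$ gives $\mathbb EG_0\succeq4\lambda_0I$, for a suitable constant in $\lambda_0$.

Now $G_0=\frac2m\sum_pv_pv_p^\top$, where the vectors $v_p=([Px_i]_p^+)_{i\le n}$ are i.i.d. Discard the terms with $\|v_p\|_\infty>C\sqrt{\log n}$. By Cauchy–Schwarz and the Gaussian tail bound, this changes the mean by at most $2\lambda_0$ in norm. The remaining terms have norm at most $Cn\log n/m$, so (F3) gives the claim.

**Part 4.** If the inputs to a gate layer make an angle $\theta$, the corresponding entry of $A_k$ is $1-\theta/\pi+O(\zeta)$. For direct gates $\theta\ge\arccos\delta$, which proves that case.

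For the cascade, let $\theta_k\le\pi/2$ be the angle between $z_k^i$ and $z_k^j$, and let $w_k=2\sin(\theta_k/2)$. By (1), $w_0\asymp1$ and $(G_0)_{ij}\asymp1$.

Take unit vectors $u,u'$ at angle $\theta\le\pi/2$ and distance $w$. Let $z=\sqrt{2/m}[\Psi u]^+$ and $z'=\sqrt{2/m}[\Psi u']^+$. Since $[\cdot]^+$ is 1-Lipschitz, Bernstein's inequality gives

$$\|z\|^2=1+O(\zeta),\qquad \|z\|^2-\|z'\|^2=O(\zeta w),\qquad \|z-z'\|^2=w^2\big(g(\theta)^2+O(\zeta)\big),$$

where

$$g(\theta)^2=\frac{1-\phi(\cos\theta)}{1-\cos\theta}=1-\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)} .$$

On $(0,\pi/2]$ we have $c\le g<1$ and $g(\theta)=1-\theta/(3\pi)+O(\theta^2)$. The squared distance between the normalizations of $z$ and $z'$ equals

$$\frac{\|z-z'\|^2-(\|z\|-\|z'\|)^2}{\|z\|\|z'\|}.$$

Consequently

$$w_{k+1}=e^{O(\zeta)}g(\theta_k)w_k,\qquad\text{so}\qquad \frac1{w_{k+1}}=e^{O(\zeta)}\Big(\frac1{w_k}+b_k\Big)\ \text{ with } b_k\asymp1 .$$

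Let $L_*=\min(L,n)$. The width condition gives $\zeta L_*\le1$, so $w_k\asymp1/(k+1)$ for $k\le L_*$, and $\sum_{k<L_*}\theta_k^2\le C$. Since $\log(1-\theta/\pi)=3\log g(\theta)+O(\theta^2)$,

$$\prod_{k=1}^{L_*}(A_k)_{ij}\asymp\prod_{k<L_*}g(\theta_k)^3\asymp(w_{L_*}/w_0)^3\asymp L_*^{-3}.$$

Any remaining factors satisfy $0\le(A_k)_{ij}\le(A_k)_{ii}$, so their product is at most $1.01$. ∎

### 8.2 Proof of Lemma 2

We use Lemma 6 with $\varepsilon=1/10$. Since $m/L\ge CN\ell^4$, each event below fails with probability at most $e^{-cm/L}$, even after the union bounds.

**Condition (R1).** Applied to one example at a time, Lemma 6 and Lemma 1(1) put $\|h_k^i\|^2$ and the eigenvalues of $\|h_{k-1}^i\|^2F_k^iF_k^{i\top}$ in $[0.8,1.2]$. Hence

$$\|h_k^i\|^2\le2,\qquad F_k^iF_k^{i\top}\succeq I/2,\qquad \operatorname{tr}K\le2NL.\tag{2}$$

If $\frac12I\preceq H\preceq2I$, Lemma 6 applied to all examples gives $K_k\succeq I/4$, as required.

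In the remaining case, fix $k\ge1$ and a unit vector $a\in\mathbb R^n$. Given $W_2,\dots,W_k$, the vector $\sum_ia_ih_k^i$ is a linear image of the Gaussian vector $(W_1h_0^i)_i$, whose covariance is $G_0\otimes I_m\succeq\lambda_0I$. By (F2), the probability

$$\Pr\Big(\Big\|\sum_ia_ih_k^i\Big\|\le\tfrac12\sqrt{\lambda_0}\Big)$$

does not decrease if we replace each $h_0^i$ by $\sqrt{\lambda_0}$ times the $i$th basis vector. After this replacement, $\mathbb EG_k$ is diagonal with entries in $[0.99\lambda_0,1.01\lambda_0]$. Lemma 6 then bounds the probability by $e^{-cm/L}$.

By (2), the original map $a\mapsto\sum_ia_ih_k^i$ has norm at most $\sqrt{2n}$. Take a union bound over a net of mesh $\sqrt{\lambda_0/(32n)}$, which has at most $e^{Cn\log n}$ points. This gives $G_k\succeq\lambda_0I/16$, and the same holds for $k=0$. By the Schur product theorem,

$$K_k\succeq\lambda_{\min}(G_{k-1})\operatorname{blockdiag}_i(F_k^iF_k^{i\top})\succeq\lambda_0I/32 .$$

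**A smoothed bound.** Let $\Xi$ be an independent complex perturbation of $W$ whose real and imaginary parts are i.i.d. $\mathcal N(0,1/L)$. Then $(W+\Xi)/\sqrt{1+2/L}$ is a weight array of the type in Lemma 6. The matrix $J$ is homogeneous of degree $L-1$, and $1.1e^2<9$. So the function $V=\max(\|J\|^2-9\mu L,0)$ satisfies

$$\Pr\big(V(W+\Xi)>0\big)\le e^{-cm/L}.$$

We also have $\mathbb E\|J(W+\Xi)\|^8\le C(NL)^4$. Indeed, $\|J\|_F^2$ is a sum of $NL$ terms of the form $\|h_{k-1}^i\|^2\|\text{row of }F_k^i\|^2$. Expose the layers as in the proof of Lemma 6. By Lemma 1(1), each term is a bounded deterministic factor times a product of $L$ random factors. Given the earlier layers, each factor is an average of at least $m/4$ i.i.d. nonnegative Gaussian quadratic forms of mean one. Its conditional fourth moment is therefore at most $1+C/m$.

Cauchy–Schwarz now gives $\mathbb EV(W+\Xi)^2\le e^{-2c_1m/L}$ for some $c_1>0$. By Markov's inequality, $\mathbb E_\Xi V(W+\Xi)^2\le e^{-c_1m/L}$ outside an event of probability $e^{-c_1m/L}$ over $(B,W)$.

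The likelihood ratio of $U+\Xi$ with respect to $\Xi$ has second moment $e^{L\|U\|^2}$. Choose $c_0$ with $4c_0^2\le c_1$. Then, for every complex $U$ with $\|U\|\le2R$,

$$\mathbb E_\Xi\|J(W+U+\Xi)\|^2\le9\mu L+e^{-c_1m/(2L)}e^{L\|U\|^2/2}\le\beta.\tag{3}$$

**Condition (R2).** The matrix $J$ is affine in each single weight, so $J(W+U)=\mathbb E_\Xi J(W+U+\Xi)$. By (3) and Jensen's inequality, $\|J\|\le\sqrt\beta$ on the complex ball of radius $2R$ about $W$. Cauchy's estimate on discs of radius $R$ then bounds every unit directional derivative of $J$ by $\sqrt\beta/R$ on the real ball of radius $R$.

**Condition (R3).** Expand $J(W+\Xi)^\top a$ in square-free monomials in the entries of $\Xi$. These monomials are orthogonal. Keeping only the linear ones and using (3),

$$\frac2L\|\nabla^2\langle a,f\rangle(W)\|_F^2\le\mathbb E_\Xi\|J(W+\Xi)^\top a\|^2\le\beta\|a\|^2 .\qquad∎$$

### 8.3 Proof of Lemma 3

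**(a)** On the ball of radius $\rho$ about $W$, condition (R2) gives $\|r\|\le2Y$ and

$$\|\nabla^2\mathcal L\|\le\beta+2Y\sqrt\beta/R\le2\beta.\tag{4}$$

The step has length at most $\eta\sqrt\beta\,Y=\rho/4$. Taylor's theorem and $\eta\beta=1/4$ give the claim.

**(b)** The map $\Phi$ is injective on $\mathcal R$. Indeed, two points of $\mathcal R$ with the same image are within $\rho/2$ of each other, and by (4) the map $\eta\nabla\mathcal L$ is $\frac12$-Lipschitz on the segment between them.

Let $W\in\mathcal R$. We have $\nabla^2\mathcal L=J^\top J+\nabla^2\langle a,f\rangle|_{a=r(W)}$. The second matrix has zero diagonal, because $f$ is affine in each weight. Hence (R1)–(R3) give

$$\operatorname{tr}\nabla^2\mathcal L\le2NL,\qquad \|\nabla^2\mathcal L\|_F^2\le4\beta NL+2\beta LY^2 .$$

Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,

$$\log\det(I-\eta\nabla^2\mathcal L)\ge-\eta L(3N+Y^2/2).$$

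Next, $f$ is homogeneous of degree $L$, so $\langle W,\nabla\mathcal L\rangle=L\langle r,r+y\rangle\ge-L\|y\|^2/4$. Using $\|y\|^2\le N$,

$$\tfrac12\big(\|\Phi(W)\|^2-\|W\|^2\big)\le\eta LN/4+\eta Y^2/8 .$$

Let $\varphi$ be the density of $\gamma$. As $N\le Y^2$, the last two bounds give

$$\varphi(\Phi(W))\det\nabla\Phi(W)\ge e^{-4\eta LY^2}\varphi(W).$$

Integrate this over $\mathcal R\cap\Phi^{-1}(E)$ and change variables, using injectivity. ∎

### 8.4 Proof of Lemma 4

Put $\alpha=s/m$ and $a=\lceil10\ell\rceil$. For $i\ne j$,

$$\mathbb E\langle u_i,u_j\rangle=\exp\Big(-\frac{\|x_i-x_j\|^2\log m}{2(1-\delta)}\Big)\le\frac1m .$$

Hoeffding's inequality gives $|\langle u_i,u_j\rangle|\le\zeta$ for all $i\ne j$. Fix such vectors $u_i$. The patterns of different neurons are now independent.

Consider a set $\mathcal I$ of at most $a+1$ examples. Their Gram matrix $\Sigma$ satisfies $\|\Sigma-I\|\le\varepsilon:=a\zeta$. Moreover $\varepsilon\le1/(2+\tau^2)$, because $\tau^2\le2\ell$ and $m\ge C\ell^5$. So the density of $\mathcal N(0,\Sigma)$ is at most $3^{|\mathcal I|/2}$ times that of $\mathcal N(0,(1+\varepsilon)I)$. The Gaussian hazard rate at $x\ge0$ is at most $1+x$, which gives

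$$\Pr(\mathcal N(0,1+\varepsilon)>\tau)\le\alpha e^{\varepsilon\tau(1+\tau)}\le C\alpha .$$

It follows that

$$\Pr(p\in S_k^j\text{ for all }j\in\mathcal I)\le(C\alpha)^{|\mathcal I|}.\tag{5}$$

By (5) and Lemma 7, every neuron is open for at most $C(n\alpha+\ell)$ examples. By (5) and Bernstein's inequality, $|S_k^i|\le2s$ and $|S_k^i\cap S_k^j|\le C(s\alpha+\ell)$ for $i\ne j$.

Fix $i,k,p$. Condition on layer $k-1$, satisfying these bounds, and on the event $p\in S_k^i$. Row $p$ of $M^{i,k}$ has sum $\sum_{j\ne i}w_j1[p\in S_k^j]$, where

$$w_j=|S_{k-1}^i\cap S_{k-1}^j|\le C(s\alpha+\ell),\qquad \sum_{j\ne i}w_j\le Cs(n\alpha+\ell).$$

The event $p\in S_k^i$ has probability $\alpha$. So (5) remains true conditionally, with a larger constant, for sets of at most $a$ other examples. Lemma 7 bounds the row sum by $C(sn\alpha^2+s\alpha\ell+\ell^2)$. Since $\omega\le2d\ell$, the hypotheses on $s$ and $m$ make this at most $\varepsilon_1s/\omega$. For column sums, exchange the two layers. ∎

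### 8.5 Proof of Lemma 5

Fix $i$ and drop it from the notation.

**At initialization.** The sizes $|S_k|$ are independent $\mathrm{Bin}(m,s/m)$ variables. The argument for Lemma 1(1), with Bernstein's inequality, puts all products of consecutive ratios $|S_k|/s$ in $[0.99,1.01]$. Fix such gates.

Consider $\|h_k\|^2$, $\|Z_{k,l}v\|^2$, $\|Z_{k,l}^\top v\|^2$ and $\|F_k^\top v\|^2$, where $v$ is a fixed unit vector supported on $S_l$, supported on $S_k$, or in $\mathbb R^d$, respectively. Each is a product of at most $L+1$ independent variables $\chi^2_{|S_j|}/s$.

The gamma-function formula for moments gives $\mathbb E(\chi_q^2/q)^t\le e^{Ct^2/q}$ for $1\le|t|\le q/4$. By Markov's inequality with $t=\pm cs/L$, each product lies in $[0.9,1.1]$ with probability at least $1-2e^{-cs/L}$. Union bounds now give the following.

- Every row and column of $Z_{k,l}$ has norm at most $2$.
- By (F1) in $\mathbb R^d$, $\|F_kF_k^\top-I\|\le0.2$.
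- Split $S_l$ into $O(L)$ sets of size at most $c's/L$, with $c'$ small. By (F1), $Z_{k,l}$ has norm at most $2$ on each of these coordinate subspaces. Hence $\|Z_{k,l}\|\le C\sqrt L$.

Given the preceding layers, each nonzero entry of $h_k$ is a centered Gaussian of variance at most $2/s$. Given the following layers, each nonzero column of $F_k$ is a centered Gaussian of covariance at most $2I_d/s$. Given $h_L$, the output is a centered Gaussian of covariance at most $2I_d$. Gaussian tail bounds give item 3 at $W^0$, and the bound $\bar e$.

**Under perturbation.** Mark initial values by a superscript $0$. Put $\tilde U_j=s^{-1/2}D_j(W_j-W_j^0)D_{j-1}$, so that $\sum_j\|\tilde U_j\|\le\varrho$. Telescoping gives

$$Z_{k,l}-Z_{k,l}^0=\sum_{l<j\le k}Z_{k,j}^0\tilde U_jZ_{j-1,l},$$

$$h_k-h_k^0=\sum_{j\le k}Z_{k,j}^0\tilde U_jh_{j-1},\qquad F_k-F_k^0=\sum_{j>k}F_j\tilde U_jZ_{j-1,k}^0 .$$

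In each of these three families, the change is at most $C\sqrt L\varrho$ times the largest current norm in that family. Since $s\ge CL\omega$, we may assume $C\sqrt L\varrho\le0.01$. This proves items 1 and 2.

The rows and columns of the $Z^0_{k,l}$ have norm at most $2$. So the last two identities also show that each entry of $h_k$ and each column of $F_k$ changes by at most $4\varrho$. This proves item 3. ∎

## 9 Main Theorems with Proofs

### 9.1 Proof of Theorem 1

Fix $P$ and the gates as in Lemma 1. By (2) and Gaussian tail bounds for $Bh_L^i$, we have $\|r(W^0)\|\le Y$ with probability at least $1-\xi/3$.

**First phase.** Let

$$T_0=\Big\lceil\frac{2\log(15\mu/\lambda)}{\eta\lambda L}\Big\rceil .$$

For fixed $B$, let $E_0$ be the set of points that are not regular, and let $E_{t+1}=\mathcal R\cap\Phi^{-1}(E_t)$. Lemma 3(b) gives $\gamma(E_t)\le e^{4\eta LY^2t}\gamma(E_0)$. We have $T_0\le e^{C\ell}$ and

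$$4\eta LY^2T_0\le CY^2\lambda^{-1}\log n\le CN\ell^{7/2}.$$

Averaging over $B$ and using Lemma 2,

$$\Pr\Big(W^0\in\bigcup_{t\le T_0}E_t\Big)\le\exp\big(CN\ell^{7/2}-cm/L\big)\le\xi/3 .$$

Exclude this event. On $\mathcal R$, Lemma 3(a) and (R1) give $\mathcal L(\Phi(W))\le(1-\eta\lambda L)\mathcal L(W)$. So a first iterate outside $\mathcal R$ would have to be irregular, and we have excluded this up to time $T_0$. Therefore $W^0,\dots,W^{T_0}\in\mathcal R$, and $\|r(W^{T_0})\|\le Y\lambda/(15\mu)$.

**Second phase.** We finish with a standard path-length argument. Let $\rho_*=\frac12R\sqrt{\lambda L/\beta}\le R/2$. By (R1) and (R2), $K\succeq\frac14\lambda LI$ on the ball of radius $\rho_*$ about $W^{T_0}$. While the iterates stay in this ball, Lemma 3(a) gives

$$\mathcal L(W^{t+1})\le\big(1-\tfrac38\eta\lambda L\big)\mathcal L(W^t).$$

Unless the residual already vanishes, it also gives

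$$\|r(W^t)\|-\|r(W^{t+1})\|\ge\frac{3\eta\|\nabla\mathcal L(W^t)\|^2}{4\|r(W^t)\|}\ge\frac38\sqrt{\lambda L}\,\|W^{t+1}-W^t\|.$$

Hence the path length from $W^{T_0}$, including a possible exit step, is at most

$$\frac{3\|r(W^{T_0})\|}{\sqrt{\lambda L}}\le\frac{2Y\sqrt{\lambda L}}{\beta}\le\rho_*,$$

where we used $R\ge4Y/\sqrt\beta$. So the iterates never leave the ball. Finally, $\eta\lambda L=\lambda/(40\mu)\ge c/\kappa$. ∎

### 9.2 Proof of Theorem 2

Work on the events of Lemmas 4 and 5, and let $e_t=\max_i\|r_i(W^t)\|$. We prove by induction that, for all $i$ and $t$,

$$\|W^{t+1}-W^t\|_i\le\frac{5e_t}{16\sqrt s},\qquad e_{t+1}\le(1-2^{-9})e_t.\tag{6}$$

Suppose (6) holds before time $t$. Then $e_t\le\bar e$, and summing the geometric series gives $\|W^t-W^0\|_i\le\varrho$. So Lemma 5 applies at $W^t$ to every example.

The gradient in layer $k$ is $\nabla_k\mathcal L=\sum_jF_k^{j\top}r_jh_{k-1}^{j\top}$. Restrict it to the weights of example $i$:

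$$D_k^i(\nabla_k\mathcal L)D_{k-1}^i=F_k^{i\top}r_ih_{k-1}^{i\top}+\Gamma_k^i ,$$

where $\Gamma_k^i$ collects the terms with $j\ne i$. By Lemma 5(3),

$$|(\Gamma_k^i)_{pq}|\le C(\omega/s)\,e_t\,M^{i,k}_{pq}.$$

The norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. So Lemma 4 gives $\|\Gamma_k^i\|\le C\varepsilon_1e_t\le2^{-8}e_t$. The term of example $i$ has norm at most $4e_t$. This proves the first inequality in (6).

Let $U=W^{t+1}-W^t$ and $\tilde U_k=s^{-1/2}D_k^iU_kD_{k-1}^i$, and let $K^{ii}$ be the $i$th diagonal block of $K(W^t)$. Expanding the product that defines $f_i$,

$$r_i(W^{t+1})=(I-\eta K^{ii})r_i(W^t)-\eta\sum_kF_k^i\Gamma_k^ih_{k-1}^i+\Delta_i,$$

where

$$\Delta_i=\sqrt s\sum_{q\ge2}\ \sum_{k_1>\dots>k_q}F^i_{k_1}\tilde U_{k_1}Z^i_{k_1-1,k_2}\tilde U_{k_2}\cdots\tilde U_{k_q}h^i_{k_q-1}.$$

By Lemma 5(1), the spectrum of $K^{ii}$ lies in $[L/16,16L]$. The first term therefore has norm at most $(1-2^{-8})e_t$. The second has norm at most $4\eta L\cdot2^{-8}e_t=2^{-10}e_t$. For the third, $\sqrt L\|U\|_i\le\sqrt L\varrho$ is small, so

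$$\|\Delta_i\|\le4\sqrt s\sum_{q\ge2}\|U\|_i^q(C\sqrt L)^{q-1}\le C\sqrt{L/s}\,e_t^2\le C\sqrt{L\omega/s}\,e_t\le2^{-10}e_t .$$

Adding the three bounds proves the second inequality in (6). ∎

### 9.3 Proof of Theorem 3

Take $\xi=0.01$. The hypotheses imply the width condition of Theorem 1, so Lemmas 1 and 2 apply. Put $\nu=n/L^3$, so that $\beta\asymp\nu L$. We have $R\ge An/\sqrt L$, where $A$ can be made as large as needed through the width constant. Write $r_t=r(W^t)$, $J_0=J(W^0)$ and $K^0=K(W^0)$.

**Choice of labels.** Draw $b$ uniformly from $\{0,1\}^n$ and $\upsilon$ uniformly from $[1/2,1]$, independently of each other and of the network. Set $y=\upsilon b$ and $a=(2b-\mathbf 1)/\sqrt n$. We claim that, with probability at least $0.9$, the point $W^0$ is regular and

$$\|r_0\|\le C\sqrt n,\qquad \|J_0^\top a\|\le C\sqrt L,\qquad |a^\top r_0|\ge c\sqrt n,\qquad \|J_0^\top r_0\|^2\ge c\beta n.\tag{7}$$

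The first two bounds follow from Markov's inequality. Given the gates, $\mathbb E\|f(W^0)\|^2=\operatorname{tr}H\le2n$, and $\mathbb E_b\,a^\top K^0a=\operatorname{tr}K^0/n\le2L$.

For the other two, $\mathbf 1^\top b\ge n/4$ with probability at least $1-e^{-n/8}$. Then $a^\top b\ge\sqrt n/4$, and Lemma 1 gives $b^\top Hb\ge c\nu n$. Since $\|H\|\le C\nu$, Lemma 6 with a small constant $\varepsilon$ gives $\|J_0^\top b\|^2\ge c\beta n$. For any fixed vectors $v,v'$,

$$\Pr_\upsilon\big(\|v'-\upsilon v\|<c\|v\|\big)\le4c .$$

Apply this to $a^\top r_0$ and $J_0^\top r_0$, where $r_0=f(W^0)-\upsilon b$. This proves the claim. By averaging, some fixed pair $(b,\upsilon)$ achieves the same probability over the network.

**The learning rate must be small.** As $\eta\le1/L$ and $\nu\le n$, the first step has length at most $C\eta\sqrt{\beta n}\le CR/A$. By (R2),

$$\|r_1-r_0+\eta K^0r_0\|\le(C/A)\,\eta\beta\sqrt n .$$

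By (7), $\|K^0r_0\|\ge\|J_0^\top r_0\|^2/\|r_0\|\ge c\beta\sqrt n$. For large $A$ we get $\|r_1\|\ge(c\eta\beta-C)\sqrt n$. So $\|r_1\|\le\|r_0\|$ forces $\eta\le C/\beta$.

**The iterates must travel far.** Let $\rho_1=c_2\sqrt{n/L}$. On the ball of radius $\rho_1$ about $W^0$, (R2) and (7) give

$$\|J^\top a\|\le C\sqrt L+\sqrt\beta\,\rho_1/R\le C\sqrt L .$$

For small $c_2$, it follows that $|a^\top r|\ge c\sqrt n$ throughout this ball. Choose the loss threshold in the theorem below the resulting lower bound on $\mathcal L$. Then there is a first time $t\le T$ at which $U=W^t-W^0$ has $\|U\|>\rho_1$.

The last step has length at most $C\sqrt{n/\beta}$, so $\|U\|\le C\sqrt{n/L}\le R$. For $t'<t$, (R2) gives

$$\|J(W^{t'})U-(r_t-r_0)\|\le2\sqrt\beta\,\|U\|^2/R\le C\sqrt n .$$

All residuals up to time $T$ have norm at most $C\sqrt n$. Therefore

$$\rho_1^2<\|U\|^2=-\eta\sum_{t'<t}\langle r_{t'},J(W^{t'})U\rangle\le C\eta tn .$$

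Hence $T\ge t\ge c/(\eta L)\ge c\nu$. ∎

## 10 Auxiliary Lemmas

We use four standard facts.

- **(F1) Nets** (Vershynin, 2018). The unit sphere of $\mathbb R^q$ has an $\varepsilon$-net of at most $(1+2/\varepsilon)^q$ points. The norm of a symmetric or Hermitian matrix $X$ is at most twice the maximum of $|v^*Xv|$ over a $\frac14$-net.
- **(F2) Anderson's inequality** (1955). If $\Sigma\succeq\Sigma'\succeq0$ and $E$ is a closed symmetric convex set, then $\Pr(\mathcal N(0,\Sigma)\in E)\le\Pr(\mathcal N(0,\Sigma')\in E)$.
- **(F3) Matrix Chernoff** (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, with $\mathbb EX\succeq aI$. Then $\Pr(\lambda_{\min}(X)\le a/2)\le ne^{-a/(8b)}$.
- **(F4) Uniform convergence for halfspaces** (the Vapnik–Chervonenkis theorem). Take $m\ge Cn$ i.i.d. points in $\mathbb R^n$. With probability at least $1-e^{-cm}$, the empirical frequency of every halfspace is within $1/4$ of its probability.

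**Lemma 6.** *Let $s=m/2$. Fix gates satisfying Lemma 1(2) and arbitrary real vectors $h_0^i$. Let $B$ be standard Gaussian. Let the entries of $W$ be i.i.d. copies of $ag+\mathrm ia'g'$, where $g,g'$ are independent $\mathcal N(0,1)$ variables and $a^2+a'^2=1$. Form $G_k$ and $K_k$ with conjugate transposes. Then*

$$\mathbb EG_k=G_0\circ A_1\circ\dots\circ A_k,\qquad \mathbb EK_k=H\otimes I_d .$$

*Moreover, for $X\in\{G_k,K_k\}$ and $0<\varepsilon\le1/10$,*

$$\Pr\big(\|X-\mathbb EX\|>\varepsilon\|\mathbb EX\|\big)\le2\cdot9^{2N}e^{-c\varepsilon^2m/L}.$$

*Proof.* Put $W_{L+1}=B$ and $F_{L+1}^i=I_d$, so that $F_l^i=s^{-1/2}F_{l+1}^iW_{l+1}D_l^i$. Let $\chi_p^i=(D_l^i)_{pp}$. Let $w_p$ be the rows of $W_l$ and $w_p'$ the columns of $W_{l+1}$. Then

$$(G_l)_{ij}=\frac2m\sum_p\chi_p^i\chi_p^j(w_p^\top h_{l-1}^i)\overline{(w_p^\top h_{l-1}^j)},\qquad F_l^iF_l^{j*}=\frac2m\sum_p\chi_p^i\chi_p^j(F_{l+1}^iw_p')(F_{l+1}^jw_p')^* .$$

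Averaging over the $w_p$ and $w_p'$ gives $(A_l)_{ij}(G_{l-1})_{ij}$ and $(A_l)_{ij}F_{l+1}^iF_{l+1}^{j*}$, respectively. This proves the formulas for the means.

Let $X=K_k$. Reveal $W_1,\dots,W_{k-1}$ and then $B,W_L,\dots,W_{k+1}$, and let $X_0,\dots,X_L$ be the Doob martingale of $X$. Step $t$ exposes one of the sums above, for one gate layer $l$. So $X_t=\sum_pT_p$, where the $T_p$ are independent given the past. By the Schur product theorem, each $v^*T_pv$ is a nonnegative quadratic form in a centered real Gaussian vector.

Let $M\succeq0$ be the product that defines $X_{t-1}$ with the factor $A_l$ omitted, so that $X_{t-1}$ has blocks $(A_l)_{ij}M_{ij}$. Lemma 1(2) and the Schur product theorem give $X_{t-1}\succeq M/8$. The conditional mean of $T_p$ is $\frac2m\Pi_pM\Pi_p$, where $\Pi_p$ projects onto the examples with $\chi_p^i=1$. Hence, for a unit vector $v$,

$$\mathbb E[v^*T_pv\mid\text{past}]\le16\|X_{t-1}\|/m .$$

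Put $\Lambda=\|X_0\|$, and stop the martingale when $\|X_t-X_0\|$ first exceeds $\varepsilon\Lambda$. Before stopping, the conditional means above are at most $18\Lambda/m$.

A nonnegative Gaussian quadratic form $Q$ of mean $b$ satisfies $\log\mathbb Ee^{\theta(Q-b)}\le2\theta^2b^2$ for $|\theta|\le1/(4b)$, by diagonalization. So the stopped value $\hat X$ satisfies

$$\log\mathbb E\exp\big(\theta\,v^*(\hat X-X_0)v\big)\le C\theta^2\Lambda^2L/m\qquad\text{for }|\theta|\le m/(72\Lambda).$$

Taking $\theta=\pm c\varepsilon m/(L\Lambda)$ gives

$$\Pr\big(|v^*(\hat X-X_0)v|>\varepsilon\Lambda/2\big)\le2e^{-c\varepsilon^2m/L}.$$

Apply (F1) in $\mathbb C^N=\mathbb R^{2N}$. Outside an event of the stated probability, $\|\hat X-X_0\|\le\varepsilon\Lambda$, so the martingale never stopped. The proof for $G_k$ is the same, using only the forward steps. ∎

**Lemma 7.** *Let $a\ge1$ be an integer. Let the indicator variables $\chi_j$ satisfy $\mathbb E\prod_{j\in\mathcal I}\chi_j\le\alpha^{|\mathcal I|}$ whenever $|\mathcal I|\le a$, and let $0\le w_j\le w$. Then, with probability at least $1-e^{-a}$,*

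$$\sum_jw_j\chi_j\le e\Big(\alpha\sum_jw_j+aw\Big).$$

*Proof.* Expand the $a$th moment of the sum and choose its indices one at a time. A new index contributes a factor of at most $\alpha\sum_jw_j$, and a repeated index at most $aw$. So the moment is at most $(\alpha\sum_jw_j+aw)^a$, and Markov's inequality gives the claim. ∎
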